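\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1.25in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{as}[thm]{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathcal V}
\newcommand{\G}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\M}{\mathcal M}
\newcommand{\B}{\mathcal B}
\newcommand{\cD}{\mathcal D}

\title[Robust dividend clienteles]{Robust dividend clienteles: A sharp fourth-root bound\\ on the cost of unmatched preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the diffusion model of Chen, Park and Wong, an Epstein--Zin investor with risk aversion $R$ is best served by an executive whose Maenhout ambiguity aversion is also $R$. We determine, up to constants, how much this match can be worth when $R$ ranges over a compact subinterval of $(0,1)$. Let $q<\infty$ be the ratio of the firm's risk-neutral value to its liquidation value. Under the shape conditions of that model, we construct $n$ history-dependent dividend policies among which every investor finds one within a factor $O(1+(\log q)^{1/4}/n)$ of her optimum. We also construct firms showing that this order cannot be improved. Under the same conditions, the best $n$ threshold policies can lose a factor of order $q^{c/n^2}$ for some $c>0$. Without the conditions, the best $n$ policies of any kind can lose a factor of order $(\log q)^{1/2}/n$.
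\end{abstract}

\maketitle

\section{Introduction}

Shareholders differ in their attitudes to risk, but a firm has only one payout policy. Miller and Modigliani~\cite{MM} suggested that sorting resolves this conflict: each policy attracts the clientele that prefers it.

Chen, Park and Wong~\cite{CPW} give this idea a dynamic form. Extending Skiadas~\cite{Sk} to singular controls, they show that an Epstein--Zin~\cite{EZ} investor with risk aversion $R\in(0,1)$ ranks dividend flows as does an executive with Maenhout's~\cite{Ma} ambiguity aversion $R$. Under shape conditions on the surplus dynamics, they find that the executive pays at a threshold. They conclude that investors can use dividends to find firms whose management matches their preferences. The equivalence requires the two parameters to be equal, so finitely many executives cannot match a continuum of investors.

We ask how much an exact match is worth. Fix the surplus dynamics and a compact interval $I\subset(0,1)$ of investor types. Let $\Pi_n$ be the smallest factor such that some menu of $n$ policies brings every type within that factor of her optimal certainty equivalent. Let $q$ be the firm's risk-neutral value divided by its liquidation value, and suppose that it is finite. Immediate liquidation gives $\Pi_n\le q$.

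Our first result (Theorem~\ref{thm:upper}) is that, under the shape conditions of \cite{CPW},
\[
\Pi_n\le C\Big(1+\frac{(\log q)^{1/4}}{n}\Big),
\]
where $C$ depends only on $I$. Our second result (Theorem~\ref{thm:lower}) is a matching lower bound against all dividend policies, for firms that satisfy the standing assumptions of \cite{CPW}. The same construction shows that both history dependence and the shape conditions are needed. Menus of thresholds can lose a power of $q$, and without the shape conditions the exponent $1/4$ rises to at least $1/2$.

Here is an informal account of the exponent. Write $L=\log q$. In the worst case, about $\sqrt{\delta L}$ thresholds are needed to satisfy all types in a window of width $\delta$. A policy that pays a little at each of them loses that factor. However, different types draw most of their value from different histories. The shape conditions imply that, when disagreement is this strong, the time the surplus takes to climb separates types that are more than $L^{-1/2}$ apart (Lemma~\ref{lem:info}). On each history the policy therefore has to serve only a window of width $\delta\approx L^{-1/2}$, and then $\sqrt{\delta L}\approx L^{1/4}$.

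These results delimit the clientele interpretation of \cite{CPW}. Among executives who each follow their own threshold, finding the right one can be worth a power of $q$. If the firm can commit to one compromise policy, the remaining gain from matching is at most of order $1+(\log q)^{1/4}$. No choice of compromise makes this gain bounded uniformly over firms.

The closest work on menus that we know is that of Balter and Schweizer~\cite{BS}. They give tight bounds on the welfare loss from offering finitely many lognormal investments to agents with heterogeneous power utilities. Their decision is a single number, so history dependence plays no role. Dividing resources over a one-parameter family of strategies at a square-root cost is the idea of Cover's universal portfolio~\cite{Co}, and our averaging argument for the lower bound is in the spirit of Ordentlich and Cover~\cite{OC}. The $n^{-2}$ rate in Lemma~\ref{lem:lines} is classical in convex approximation; see Dudley~\cite{Du}. In robust singular control, Chakraborty et al.~\cite{CCY}, Cohen et al.~\cite{CHS} and \cite{CPW} study how the value and the threshold depend on ambiguity aversion. Cao et al.~\cite{CGLL} study equilibrium dividends under heterogeneous discount rates. We know of no earlier bounds on dividend policies that serve a range of risk or ambiguity aversions simultaneously.

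Section~\ref{sec:model} defines the criterion and the price of a menu. Section~\ref{sec:thms} states the upper and lower bounds. Section~\ref{sec:sens} gives a log-convexity property that needs no shape conditions. Section~\ref{sec:proofs} contains the proofs.

\subsection{Notation and preliminaries}
Let $W$ be a one-dimensional Brownian motion with augmented filtration $(\mathcal F_t)_{t\ge0}$. We write $\M$ for the set of strictly positive continuous supermartingales $M$ with $M_0=1$. Time integrals without limits run over $[0,\infty)$ and include any atom at zero.

We fix $I=[R_0,R_1]$ with $0<R_0<R_1<1$. A type $R\in[0,1)$ is also referred to by either of
\[
p:=1-R,\qquad \gamma:=R/p .
\]
The letters $c$ and $C$ denote positive constants that depend only on $I$ and may change from line to line. We write $f\asymp g$ if $cg\le f\le Cg$. Results of \cite{CPW} are numbered as in its version of April 2026.

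\section{Main results}

\subsection{The robust criterion and the price of a menu}\label{sec:model}
A \emph{firm} consists of functions $\mu,\sigma\in C^1(\mathbb R_+)$ with $\sigma>0$, a discount rate $\rho>0$, a bankruptcy payout $\xi_0>0$ and an initial surplus $x>0$. Its liquidation value at surplus $z$ is $y(z):=z+\xi_0$.

\begin{dfn}
A \emph{policy} is an adapted, right-continuous, nondecreasing process $D$ with $D_{0-}=0$ and $\int e^{-\rho t}dD_t\in L^2$, for which
\[
X_t=x+\int_0^t\mu(X_s)\,ds+\int_0^t\sigma(X_s)\,dW_s-D_t,\qquad X_{0-}=x,
\]
has a nonnegative solution up to the bankruptcy time $\tau:=\inf\{t:X_t=0\}$. Both $X$ and $D$ are stopped at $\tau$. The discounted payout process is
\[
A^D_t:=\int_{[0,t]}e^{-\rho s}dD_s+e^{-\rho\tau}\xi_0\mathbf 1_{\{\tau\le t\}}.
\]
For $b\ge0$, the \emph{threshold policy} $D^{(b)}$ pays $(x-b)^+$ at once and then reflects $X$ downwards at $b$.
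\end{dfn}

For a progressively measurable, locally square-integrable kernel $\theta$, let $\eta^\theta$ be the stochastic exponential of $\int_0^\cdot\theta\,dW$. For $R\in(0,1)$, Maenhout's criterion in the integrated form of \cite[Section~3.2]{CPW} is
\begin{equation}\label{eq:crit}
\V^D(R):=\inf_{\theta\in\Theta^D}\E\int\beta^\theta_t\,dA^D_t,\qquad
\beta_t^\theta:=\eta^\theta_t\exp\Big(\int_0^t\frac{\theta_s^2}{2R}\,ds\Big).
\end{equation}
Here $\theta\in\Theta^D$ means that $\eta^\theta$ is a martingale and that $\int\beta^\theta dA^D$ and $\beta^\theta_\tau\mathbf 1_{\{\tau<\infty\}}$ belong to $L^2$. We set
\[
\V^D(0):=\E[A^D_\infty],\qquad \V(R):=\sup_D\V^D(R),\qquad q:=\V(0)/y(x).
\]
Immediate liquidation and the choice $\theta=0$ give $y(x)\le\V(R)\le\V(0)$.

For continuous dividend flows, $\V^D(R)^{1-R}$ is the Epstein--Zin utility by \cite[Theorem~2.10]{CPW}. We therefore read $\V^D(R)$ as the certainty equivalent of an investor of type $R$. The proofs use only \eqref{eq:crit}.

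\begin{dfn}
For a firm with $q<\infty$, the \emph{price of a menu of size $n$} is
\[
\Pi_n:=\inf_{D^1,\dots,D^n}\ \sup_{R\in I}\ \frac{\V(R)}{\max_{i}\V^{D^i}(R)}\ \ge 1 .
\]
We write $\Pi_n^{\rm thr}$ for the same quantity when $D^1,\dots,D^n$ must be threshold policies.
\end{dfn}

\subsection{Main theorems}\label{sec:thms}
Let $Q_R(\psi;z):=\rho\psi^2-\mu(z)\psi+\frac R2\sigma^2(z)$, and let $\psi_R^-(z)\le\psi_R^+(z)$ be its roots when they are real.

\begin{as}\label{as}
For each $R\in I$ there are $0\le\underline b_R<\hat b_R<\overline b_R\le\infty$ such that:
\begin{enumerate}[label=\roman*.]
\item $\mu>\sigma\sqrt{2R\rho}$ on $[0,\overline b_R)$, and $\mu\le\sigma\sqrt{2R\rho}$ on $[\overline b_R,\infty)$;
\item $\psi_R^+-y$ is nondecreasing on $[0,\underline b_R]$, nonincreasing on $[\underline b_R,\overline b_R)$, positive at $\underline b_R$ and zero at $\hat b_R$;
\item $\psi^-_R<y$ on $[0,\overline b_R)$.
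\end{enumerate}
\end{as}

These conditions are implied by \cite[Assumption~2.12]{CPW}, imposed for each $R\in I$. That assumption also requires that $\sigma$ be nondecreasing, that $\mu(z)-\rho z$ be bounded above, that $\sup(\psi_R^--y)<0$, that $\mu^2\ge3R\rho\sigma^2$ on $[0,\underline b_R]$, and that $\mu^2<2R\rho\sigma^2$ beyond $\overline b_R$.

\begin{thm}\label{thm:upper}
Suppose that Assumption~\ref{as} holds and that $q<\infty$. Then, for every $n\ge1$,
\[
\Pi_n\le C\Big(1+\frac{(\log q)^{1/4}}n\Big).
\]
\end{thm}

\begin{thm}\label{thm:lower}
There is $q_0$, depending only on $I$, such that for every $\bar q\ge q_0$ there are three firms with smooth coefficients and $q\le\bar q$ that have the following properties for all $n\ge1$.
\begin{enumerate}[label=\roman*.]
\item The first satisfies Assumption~\ref{as}, and $\Pi_n\ge c\,(\log\bar q)^{1/4}/n$.
\item The second satisfies Assumption~\ref{as}, and $\Pi_n^{\rm thr}\ge c\,\bar q^{\,c/n^2}$.
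\item The third violates Assumption~\ref{as}, and $\Pi_n\ge c\,(\log\bar q)^{1/2}/n$.
\end{enumerate}
The first two firms also satisfy Assumptions 2.1, 2.11 and 2.12 of \cite{CPW} for every $R\in I$.
\end{thm}

The two theorems are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}. Since $\Pi_n\ge1$, they determine the worst case.

\begin{cor}
Uniformly in $\bar q\ge q_0$ and $n\ge1$,
\[
\sup\big\{\Pi_n:\text{ Assumption~\ref{as} holds and }q\le\bar q\big\}\ \asymp\ 1+\frac{(\log\bar q)^{1/4}}{n}.
\]
\end{cor}

\begin{rem}
We allow lump sums at all times, whereas \cite{CPW} allows one only at time zero. Both theorems also hold in that smaller class. For Theorem~\ref{thm:upper} this is shown in Remark~\ref{rem:cont}. The proof of Theorem~\ref{thm:lower} bounds $\V(R)$ from below by threshold policies only, so it applies unchanged. We do not optimize the constants, and we claim no uniformity as $R_0\downarrow0$ or $R_1\uparrow1$.
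\end{rem}

\subsection{Sensitivity with respect to ambiguity aversion}\label{sec:sens}
Without shape conditions, \cite[Corollary~2.20]{CPW} gives right continuity of $R\mapsto\V(R)$. The next theorem gives more, and it supplies an upper bound to accompany Theorem~\ref{thm:lower}\,ii. Put $\gamma_i:=R_i/(1-R_i)$ for $i=0,1$.

\begin{thm}\label{thm:convex}
For every firm and policy, $\V^D$ and $\V$ are nonincreasing and log-convex as functions of $\gamma\in[0,\infty)$. If $q<\infty$, then $\V$ is locally Lipschitz in $R\in(0,1)$, and
\[
\Pi_n\le q^{(\gamma_1/\gamma_0-1)/n^2}.
\]
If in addition some threshold policy is optimal for each $R\in I$, then $\Pi_n^{\rm thr}$ obeys the same bound.
\end{thm}

Thresholds are optimal for the second firm of Theorem~\ref{thm:lower} by \cite[Theorem~2.17]{CPW}. Hence, among firms with optimal thresholds, the worst-case number of thresholds needed to keep the loss below a large fixed constant is of order $(\log\bar q)^{1/2}$. Under Assumption~\ref{as}, the corresponding number of general policies is of order $(\log\bar q)^{1/4}$.

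\section{Proofs}\label{sec:proofs}

\subsection{Estimates for the robust criterion}
This subsection does not use Assumption~\ref{as}.

\begin{lem}\label{lem:dual}
For $R\in[0,1)$ and every policy, $\V^D(R)=\inf_{M\in\M}\E\int M_t^{-\gamma}dA^D_t$.
\end{lem}

\begin{proof}
The case $R=0$ is trivial. For $R>0$ we have $\beta^\theta=(\eta^{-\theta/\gamma})^{-\gamma}$, which gives ``$\ge$''.

Conversely, let $M\in\M$, and let $M^\circ\ge M$ be the local martingale in its Doob--Meyer decomposition, with $M_0^\circ=1$. For $\varepsilon\in(0,1)$, martingale representation shows that $\varepsilon+(1-\varepsilon)M^\circ=\eta^{-\theta/\gamma}$ for some $\theta$. Then $\eta^\theta\le\beta^\theta\le\varepsilon^{-\gamma}$, so $\theta\in\Theta^D$. Also $\beta^\theta\le(1-\varepsilon)^{-\gamma}M^{-\gamma}$. Let $\varepsilon\downarrow0$.
\end{proof}

Let $T$ be a stopping time, and let $\zeta\ge0$ vanish on $\{T=\infty\}$. Apply H\"older's inequality to $\zeta^p=(M_T^{-\gamma}\zeta)^pM_T^{R}$ and use optional sampling. This gives
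\begin{equation}\label{eq:holder}
\E[M_T^{-\gamma}\zeta]\ge\E[\zeta^p]^{1/p},\qquad M\in\M .
\end{equation}

Define $\G f:=\frac12\sigma^2f''+\mu f'$ and $\cL_Rv:=\G v-\frac R2\sigma^2(v')^2/v-\rho v$. As in \cite{CPW}, a power transformation linearizes $\cL_R$:
\begin{equation}\label{eq:lin}
(\G-p\rho)v^p=p\,v^{p-1}\cL_Rv .
\end{equation}
With $\mathfrak s(z):=\exp(-\int_0^z2\mu/\sigma^2)$ we have $(f'/\mathfrak s)'=2\G f/(\sigma^2\mathfrak s)$. So if $\G h=p\rho h$, then $h'/\mathfrak s$ increases wherever $h>0$.

For $p>0$, let $\varphi_p$ solve $\G\varphi_p=p\rho\varphi_p$ with $\varphi_p(0)=0$ and $\varphi_p'(0)=1$. Put $k_p:=\varphi_p'/\varphi_p>0$. If $h$ is $C^1$ and piecewise $C^2$, then
\begin{equation}\label{eq:wr}
\Big(\frac{\varphi_p'h-\varphi_ph'}{\mathfrak s}\Big)'=-\frac{2\varphi_p}{\sigma^2\mathfrak s}\,(\G-p\rho)h .
\end{equation}

We build policies from two moves. A \emph{passage} from $z$ to $z'>z$ pays nothing until $X$ reaches $z'$. A \emph{stop of size $d$ at $b$} starts at $b$ and reflects $X$ there until the amount $d$ has been paid. The duration $T$ of either move is set to $\infty$ if bankruptcy comes first. Optional stopping of $e^{-p\rho t+k_p(b)D_t}\varphi_p(X_t)$ gives the standard formulas (cf.~\cite{SLG})
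\begin{equation}\label{eq:moves}
\E[e^{-p\rho T}]=\exp\Big(-\int_z^{z'}k_p\Big)\ \text{ for a passage},\qquad
\E[e^{-p\rho T}]=e^{-k_p(b)d}\ \text{ for a stop}.
\end{equation}
Whenever $X$ stays bounded, integration by parts shows that $\int e^{-\rho t}dD_t\in L^2$. This covers every policy constructed below.

\begin{lem}\label{lem:low}
Let $R\in[0,1)$. Suppose that, on an event $E\in\mathcal F_T$, the policy $D$ begins a stop of size $d\le\infty$ at $b$ at the stopping time $T$. Then
\[
\V^D(R)\ge\E[e^{-p\rho T};E]^{1/p}\int_0^de^{-k_p(b)a/p}\,da .
\]
In particular, for $b\ge x$,
\begin{equation}\label{eq:thr}
\V^{D^{(b)}}(R)\ge\frac p{k_p(b)}\exp\Big(-\frac1p\int_x^bk_p\Big).
\end{equation}
\end{lem}

\begin{proof}
Let $T_a$ be the time at which the stop has paid the amount $a$, with $T_a=\infty$ off $E$ or if bankruptcy comes first. Then $\int M^{-\gamma}dA^D\ge\int_0^dM_{T_a}^{-\gamma}e^{-\rho T_a}\mathbf 1_{\{T_a<\infty\}}da$. Apply \eqref{eq:holder}, \eqref{eq:moves} and Lemma~\ref{lem:dual}.
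\end{proof}

For a policy $D$ with continuous part $D^c$, and a positive nondecreasing $v\in C^1(\mathbb R_+)$, put
\[
K^v_t:=\int_0^t\frac{v'}{v}(X_s)\,dD^c_s+\sum_{0\le s\le t}\log\frac{v(X_{s-})}{v(X_s)} .
\]
With $B:=e^{-K^y/2}$, define a random measure on pairs of times and surplus levels by
\[
\nu^D(dt,dz):=-2\,dB_t\,\delta_{X_{t-}}(dz)+B_\tau\mathbf 1_{\{\tau<\infty\}}\,\delta_\tau(dt)\,\delta_0(dz).
\]
It does not depend on the type, and its mass is at most $2$. If $\Lambda$ is adapted, right-continuous and nondecreasing with $0=\Lambda_{0-}\le\Lambda\le1$, then a time change and optional sampling give $\E\int M\,d\Lambda\le1$ for $M\in\M$. In particular,
\begin{equation}\label{eq:mass}
\E\int M_t\,\nu^D(dt,dz)\le2,\qquad M\in\M .
\end{equation}

\begin{lem}\label{lem:up}
Let $R\in[0,1)$. Let $v>0$ be nondecreasing, $C^1$ and piecewise $C^2$, with $\cL_Rv\le0$. Then
\[
M^v_t:=\big(e^{K^v_t-\rho(t\wedge\tau)}v(X_t)/v(x)\big)^p
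\]
belongs to $\M$, and the following hold.
\begin{enumerate}[label=\roman*.]
\item If $v'\ge1$ and $v(0)\ge\xi_0$, then $\V^D(R)\le v(x)$.
\item If $yv'/v\ge\frac12$, then $\displaystyle \V^D(R)\le v(x)\,\E\int M^v_t\,\frac{y(z)}{v(z)}\,\nu^D(dt,dz)$.
\end{enumerate}
\end{lem}

\begin{proof}
The factor $e^{K^v}$ cancels the effect of dividends on $v(X)$. Hence $M^v$ is continuous and starts at $1$. By It\^o's formula its drift before $\tau$ is $pM^v(\cL_Rv/v)(X)\le0$, so $M^v\in\M$. Since $-\gamma=1-1/p$, for $t\le\tau$ we have
\begin{equation}\label{eq:defl}
(M_t^v)^{-\gamma}e^{-\rho t}=v(x)M^v_t\,\frac{e^{-K^v_t}}{v(X_t)}=v(x)M^v_t\,\frac{e^{-K^v_{t-}}}{v(X_{t-})}.
\end{equation}
We insert this in Lemma~\ref{lem:dual}.

In case i, $e^{-K^v_{t-}}dD_t/v(X_{t-})\le-de^{-K_t^v}$ and $e^{-K^v_\tau}\xi_0/v(0)\le e^{-K^v_\tau}$. These weights have total mass at most $1$, which gives the claim.

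In case ii, $K^v\ge K^y/2$, so $e^{-K^v}\le B$. Moreover $B_{t-}\,dD_t/y(X_{t-})\le-2\,dB_t$. This is an equality for the continuous part, and at a jump it follows from $1-u\le2(1-\sqrt u)$. The claim follows from \eqref{eq:defl}.
\end{proof}

\begin{lem}\label{lem:lines}
Consider a family of affine functions with slopes in $[-\Lambda,0]$, whose upper envelope $F$ is finite on a compact interval of length $\ell$. For all $n\ge1$ and $\varepsilon>0$, some $n$ members have a maximum of at least $F-\Lambda\ell/n^2-\varepsilon$ on that interval.
\end{lem}

\begin{proof}
We may assume that $\Lambda\ell>0$. For each $t$, the closure of the family contains a line $l_t\le F$ with $l_t(t)=F(t)$. Let $\lambda_t$ be its slope. Then
\[
0\le F(t')-l_t(t')\le(\lambda_{t'}-\lambda_t)(t'-t).
\]
The numbers $t/\ell+\lambda_t/\Lambda$ lie in an interval of length $2$. Cut it into $n$ equal parts. If $t$ and $t'$ fall in the same part, then $|t'-t|/\ell+|\lambda_{t'}-\lambda_t|/\Lambda\le2/n$, so the product above is at most $\Lambda\ell/n^2$. Take one $l_t$ from each nonempty part and approximate it by a member of the family.
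\end{proof}

\subsection{Construction of the menu: Proof of Theorem~\ref{thm:upper}}\label{sec:upper}
Throughout this subsection Assumption~\ref{as} holds and $q<\infty$. A dot denotes $\partial_p$, and we put
\[
g:=1/k_1,\qquad s_p:=k_p-p\dot k_p,\qquad j_p:=-\ddot k_p .
\]
Fix $z>0$. By \eqref{eq:moves}, $p\mapsto e^{-k_p(z)d}$ is a Laplace transform for every $d>0$. Thus $p\mapsto k_p(z)$ is a Bernstein function \cite[Chapter~3]{SSV}. That is,
\[
k_p(z)=\alpha_0+\alpha_1p+\int_{(0,\infty)}(1-e^{-pt})\,\varpi(dt)
\]
with $\alpha_0,\alpha_1\ge0$ and a measure $\varpi$, all depending on $z$. We have $1-e^{-u}-ue^{-u}\asymp u^2\wedge1$ and $u^2e^{-u}\le u^2\wedge 1$. It follows that, for $1-R_1\le p\le1$,
\begin{equation}\label{eq:bern}
p\le k_p\,g\le1,\qquad \dot k_p\ge0,\qquad 0\le cs_1\le s_p\le s_1,\qquad 0\le j_p\le Cs_1 .
\end{equation}

\subsubsection{Step 1: A supersolution for each type}
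We use a shooting argument, as do \cite{CPW,CHS}. Our version allows a liquidation region near zero.

\begin{lem}\label{lem:shoot}
For each $R\in I$ there are $0\le a<b_R<\overline b_R$ and a positive increasing solution $\tilde v$ of $\cL_R\tilde v=0$ on $[a,\infty)$ with the following properties. Let $v$ equal $y$ on $[0,a]$, equal $\tilde v$ on $[a,b_R]$, and have slope one beyond $b_R$. Then $v\in C^1$, $v'\ge1$ and $\cL_Rv\le0$. Moreover $\Gamma:=\tilde v/\tilde v'$ satisfies
\[
\Gamma(b_R)=v(b_R)=\psi_R^+(b_R),\qquad \Gamma\ge\psi_R^+\ \text{ on }[b_R,\overline b_R).
\]
\end{lem}

\begin{proof}
We drop the subscript $R$. By \eqref{eq:lin}, a solution of $\cL\tilde v=0$ with positive initial value and slope extends to the right for all $z$, and both stay positive. It satisfies
\begin{equation}\label{eq:ric}
\frac{\sigma^2}2\tilde v''=\tilde v'\,\frac{Q(\Gamma)}{\Gamma},\qquad
\Gamma'=1-\frac{2Q(\Gamma)}{\sigma^2}=p+\frac{2\Gamma(\mu-\rho\Gamma)}{\sigma^2}.
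\end{equation}
Below $\overline b$, the difference $\Delta:=\Gamma-\psi^+$ therefore solves
\begin{equation}\label{eq:delta}
\Delta'=-(\psi^+-y)'-\frac{2\rho}{\sigma^2}(\Gamma-\psi^-)\Delta .
\end{equation}

Let $a_0:=\min\{z:\psi^+(z)\ge y(z)\}\le\underline b$. For $(a,\alpha)$ in the connected set $([0,a_0]\times\{1\})\cup(\{0\}\times[1,\infty))$, take the solution with $\tilde v(a)=y(a)$ and $\tilde v'(a)=\alpha$. The quantity $\min_{[a_0,\hat b]}\tilde v'$ is continuous in $(a,\alpha)$. It is at most $1$ at $(a_0,1)$, and it tends to infinity as $\alpha\to\infty$. Choose $(a,\alpha)$ for which it equals $1$.

Then $\tilde v'\ge1$ on all of $[a,\hat b]$. Otherwise, at $\inf\{z:\tilde v'(z)<1\}<a_0$ we would have $\Gamma=\tilde v\ge y>\psi^+$, and hence $\tilde v''>0$, which is impossible. Also $\tilde v(\hat b)>y(\hat b)$. Equality would force $\tilde v=y$ on $[a,\hat b]$, whereas $\cL y=-Q(y)/y>0$ near $\underline b$.

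Let $b$ be the largest point of $[a_0,\hat b]$ at which $\tilde v'=1$. If $b=\hat b$, then $\tilde v(b)>\psi^+(b)$ and $\tilde v''(b)>0$, contradicting $\tilde v'\ge1$ on the left. So $b<\hat b$ and $\tilde v''(b)\ge0$. Since $\tilde v(b)\ge y(b)>\psi^-(b)$, this gives $\tilde v(b)\ge\psi^+(b)$. Equality holds in both possible cases. If $b>a$, then $\tilde v''(b)=0$. If $b=a$, then $a=a_0$ and $\tilde v(b)=y(a_0)\le\psi^+(a_0)$.

If $b<\underline b$, then \eqref{eq:delta} gives $\psi^-<\Gamma\le\psi^+$ just to the right of $b$. There $\tilde v''\le0$, contradicting the choice of $b$. Hence $b\ge\underline b$. It follows that $b>a$, because $\psi^+(\underline b)>y(\underline b)$. Now \eqref{eq:delta} gives $\Delta\ge0$ on $[b,\overline b)$.

Finally, $\cL v=-Q(v)/v$ outside $[a,b]$. This is nonpositive, because $v\ge\psi^+$ on $[0,a)\cup[b,\overline b)$, and $Q(\psi;z)\ge0$ for $\psi>0$ and $z\ge\overline b$.
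\end{proof}

\subsubsection{Step 2: Reduction to thresholds above the initial surplus}
Call $R\in I$ a \emph{growth type} if its function $v$ satisfies $v(x)^p\ge2y(x)^p$ and if $b_R>x$. Let $\B$ be the set of thresholds $b_R$ of growth types. If it is nonempty, put $b_-:=\inf\B\ge x$. For $b\ge x$ define
\[
F_b(\gamma):=\log g(b)-\frac1p\int_x^bk_p .
\]
Also let $g_*:=\max\{y(x),\max_{0<z\le x}g(z)\}$. The inner maximum is attained because $g(0+)=0$.

\begin{lem}\label{lem:red}
Let $R\in I$.
\begin{enumerate}[label=\roman*.]
\item If $R$ is not a growth type, then $\V(R)\le Cg_*$.
\item If $R$ is a growth type, then $\V(R)\le C\exp F_{b_R}(\gamma)$.
\item For every $b\in\B$, we have $\rho g^2\ge c\sigma^2$ on $[b_-,b]$.
\end{enumerate}
\end{lem}

\begin{proof}
Lemma~\ref{lem:up}\,i gives $\V(R)\le v(x)$. Write $\tilde v^p=\lambda\varphi_p+w$, with $\lambda>0$ chosen so that $w'(b_R)=0$. By \eqref{eq:lin} and \eqref{eq:wr} with $h=v^p$, we have $\varphi_p'h-\varphi_ph'>0$. Hence $w(b_R)>0$. As $\G w=p\rho w$, the function $w$ decreases on $[a,b_R]$ and increases afterwards. In particular, $0<w\le y(a)^p$ on $[a,b_R]$.

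Suppose that $v(b_R)^p\ge2y(a)^p$. Then $\lambda\varphi_p-w$ has nonnegative value and positive slope at $b_R$, so it stays nonnegative to the right. By \eqref{eq:bern},
\begin{equation}\label{eq:Gg}
\Gamma=p\,\frac{\lambda\varphi_p+w}{\lambda\varphi_p'+w'}\le\frac{2p}{k_p}\le2g\qquad\text{on }[b_R,\infty).
\end{equation}

\emph{Proof of i.} The case $v(x)^p<2y(x)^p$ is clear. Otherwise $b_R\le x$. Then \eqref{eq:Gg} gives $v(x)\le x+v(b_R)\le x+\max\{2^{1/p}y(a),2g(b_R)\}\le Cg_*$.

\emph{Proof of ii.} Here $a<x<b_R$, so \eqref{eq:Gg} applies and $w(x)\le v(x)^p/2$. Thus
\[
v(x)^p\le2\lambda\varphi_p(x)\le2v(b_R)^p\frac{\varphi_p(x)}{\varphi_p(b_R)}\le2\big(2g(b_R)\big)^p\frac{\varphi_p(x)}{\varphi_p(b_R)} .
\]

\emph{Proof of iii.} By continuity it suffices to take $z\in[b_R,b_{R'}]$ for growth types $R$ and $R'$. Let $\Gamma$ belong to $R$. By \eqref{eq:Gg} we need only $\Gamma(z)\ge c\sigma(z)/\sqrt\rho$. If $z<\overline b_R$, this follows from $\Gamma\ge\psi^+_R\ge\sigma\sqrt{R/(2\rho)}$.

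If $z\ge\overline b_R$, then $R'<R$ by Assumption~\ref{as}\,i, because $z<\overline b_{R'}$. Hence $\psi^+_{R'}(b_R)\ge\psi_R^+(b_R)\ge y(b_R)$. We also have $\psi^+_{R'}(b_{R'})\ge y(b_{R'})$. Assumption~\ref{as}\,ii now gives $\mu/\rho\ge\psi^+_{R'}\ge y$ on $[b_R,b_{R'}]$. On this interval \eqref{eq:ric} shows that $\Gamma'>p$ wherever $\Gamma=py$. Since $\Gamma(b_R)\ge y(b_R)$, we get $\Gamma\ge py$ there. Finally, Assumption~\ref{as}\,iii and $\mu(z)\le\sigma(z)\sqrt{2\rho}$ give
\[
y(z)>\psi^-_{R'}(z)\ge\frac{R'\sigma^2(z)}{2\mu(z)}\ge\frac{R_0\,\sigma(z)}{2\sqrt{2\rho}}.\qedhere
\]
\end{proof}

\subsubsection{Step 3: Disagreement between types and information in passage times}
Assume that $\B\ne\varnothing$, and put $S(z):=\int_{b_-}^zs_1$. Differentiation gives
\begin{equation}\label{eq:slope}
F_b'(\gamma)=-\int_x^bs_p .
\end{equation}
Since $\dot s_p=pj_p\ge0$, the functions $F_b$ and $F_b-F_{b_-}$ are convex for $b\ge b_-$. By \eqref{eq:slope}, $S$ measures how strongly types disagree about a threshold. We shall see that $\int j_p$ is the variance of a passage time under the weighting of type $p$.

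\begin{lem}\label{lem:info}
Let $b\in\B$. Then $S(b)\le C(1+\log q)$. Moreover, for every $R\in I$,
\begin{equation}\label{eq:info}
S(z)\le C\Big(1+\int_{b_-}^zj_p\Big),\qquad z\in[b_-,b].
\end{equation}
\end{lem}

\begin{proof}
Let $b=b_R$ for a growth type $R$. By \eqref{eq:thr} with $p=1$, we have $F_b(0)\le\log\V(0)$. By Lemma~\ref{lem:red}\,ii, $F_b(\gamma)\ge\log y(x)-C$. Convexity gives $\gamma\int_x^bs_p\le F_b(0)-F_b(\gamma)\le\log q+C$. With \eqref{eq:bern} and $R\ge R_0$, this proves the first claim.

Now fix any $R\in I$ and drop the subscript $p$. Put $\vartheta:=2\rho/\sigma^2$ and $\cD f:=f'+(2k+2\mu/\sigma^2)f$. The Riccati equation $k'+k^2+2\mu k/\sigma^2=p\vartheta$ and its derivatives in $p$ give
\[
\cD k=p\vartheta+k^2,\qquad \cD\dot k=\vartheta,\qquad \cD s=k^2,\qquad \cD j=2\dot k^2 .
\]
For any $f$ we have $(f/k)'=(\cD f-(f/k)\cD k)/k$. By Lemma~\ref{lem:red}\,iii and \eqref{eq:bern}, $\vartheta\ge c_0k^2$ on $[b_-,b]$, where $c_0>0$ depends only on $I$. The ratio $\omega:=\dot k/k\in[0,1/p]$ therefore satisfies
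\[
\omega'=\frac{\vartheta(1-p\omega)-\omega k^2}{k}\ge k\big(c_0-(1+c_0)\omega\big).
\]
Let $z_*$ be the point with $\int_{b_-}^{z_*}k=1$. If there is none in $[b_-,b]$, then \eqref{eq:info} follows from $s\le k$ and \eqref{eq:bern}. Otherwise $\omega\ge\omega_0:=c_0/(2+2c_0)$ on $[z_*,b]$.

Put $\phi:=(s-j/(2\omega_0^2))/k$. On $[z_*,b]$,
\[
\phi'=k\Big(1-\frac{\omega^2}{\omega_0^2}\Big)-\phi\,\frac{\cD k}k\le-\phi\,\frac{\cD k}{k}.
\]
Since $\phi(z_*)\le1$ and $\cD k/k\ge k$, we obtain $\phi(z)\le\exp(-\int_{z_*}^zk)$. Hence $\int_{z_*}^zk\phi\le1$. Together with $\int_{b_-}^{z_*}s\le1$, this yields
\[
\int_{b_-}^zs\le2+\frac1{2\omega_0^2}\int_{b_-}^zj ,\qquad z\in[b_-,b].
\]
Now \eqref{eq:info} follows from \eqref{eq:bern}.
\end{proof}

\subsubsection{Step 4: The policies}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The \emph{settling rule} liquidates at once if $g_*=y(x)$. Otherwise it uses the threshold $z\le x$ at which $g(z)=g_*$. By Lemma~\ref{lem:low} and \eqref{eq:bern}, it gives every type at least $cg_*$. If $\B$ is empty, Lemma~\ref{lem:red}\,i finishes the proof. Assume from now on that $\B\ne\varnothing$.

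\emph{Nets of thresholds.} For $m\ge0$ let $\B_m:=\{b\in\B:2^m\le1+S(b)<2^{m+1}\}$. Let $m_1$ be the largest index with $\B_{m_1}\ne\varnothing$. Lemma~\ref{lem:info} gives $2^{m_1}\le C(1+\log q)$. For $m\le m_1$, let $z_m\ge b_-$ be the smallest point with $1+S(z_m)=2^m$. Every point of $\B_m$ is at least $z_m$.

Cut $I$ into $\lceil2^{m/2}\rceil$ closed intervals of equal length, called \emph{$m$-cells}. For $b\in\B_m$, the convex function $F_b-F_{b_-}$ has slopes in $[-2^{m+1},0]$. On each $m$-cell $J$, apply Lemma~\ref{lem:lines} to the tangents of these functions, with $\ell\le C2^{-m/2}$. We obtain a set $\mathcal N_{m,J}\subset\B_m$ of at most $N_m:=\lceil2^{m/4}\rceil$ points such that
\begin{equation}\label{eq:net}
\max_{b\in\mathcal N_{m,J}}F_b(\gamma)\ge\sup_{b\in\B_m}F_b(\gamma)-C,\qquad R\in J.
\end{equation}
If $\B_m$ is empty, its nets are empty.

Split the integers $1,\dots,\sum_{m\le m_1}N_m$ into groups of sizes $N_m$. In each net $\mathcal N_{m,J}$, give the points distinct labels from the $m$th group. The total number of labels is at most $C(1+\log q)^{1/4}$.

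\emph{The climbing rules.} Call $x$, the points $z_m$ and all net points \emph{levels}. There are finitely many. A climbing rule visits the levels in increasing order by passages, makes stops at some of them, and liquidates when it has finished at the highest one.

Let $U_m$ be $\rho$ times the total duration of the passages between $b_-=z_0$ and $z_m$. Time spent in stops is not counted. Put $e_m(p):=\int_{b_-}^{z_m}\dot k_p$. By \eqref{eq:bern} and \eqref{eq:info}, there is $C_1$, depending only on $I$, such that
\begin{equation}\label{eq:var}
c2^m-C\le-\dot e_m(p)=\int_{b_-}^{z_m}j_p\le C_12^m,\qquad R\in I.
\end{equation}
On reaching $z_m$, declare an $m$-cell \emph{active} if it contains a type with
\[
|U_m-e_m(p)|\le2\sqrt{C_12^m}.
\]
For large $m$, \eqref{eq:var} shows that any two such types differ by at most $C2^{-m/2}$. For the remaining $m$, the number of cells is bounded. So at most $C$ cells are active for each $m$.

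For $i\in\{1,\dots,n\}$, the $i$th climbing rule stops at a level $b$ if $b$ belongs to the net of an active cell and its label in that net is congruent to $i$ modulo $n$. Each label accounts for at most $C$ stops. On every path, the number of stops is therefore at most a deterministic number $N$ with
\begin{equation}\label{eq:N}
1\le N\le C\big(1+(\log q)^{1/4}/n\big).
\end{equation}
The stop at $b$ has size $g(b)/N$.

\emph{A growth type reaches a good stop.} Let $R$ be a growth type with $b_R\in\B_m$, and let $J$ be an $m$-cell containing $R$. By \eqref{eq:net} and Lemma~\ref{lem:red}\,ii, some $b\in\mathcal N_{m,J}$ satisfies
\begin{equation}\label{eq:good}
\V(R)\le Ce^{F_b(\gamma)}.
\end{equation}
Use the rule that corresponds to the label of $b$. Let $T$ be the time at which it reaches $b$, and let $E$ be the event that $T<\infty$ and $J$ is active. On $E$ the rule stops at $b$.

Both the activity of $J$ and the set of stops below $b$ are functions of the passage durations $T_1,T_2,\dots$ between $x$ and $b$. Each stop is decided by earlier durations. Applying the strong Markov property move by move, and using \eqref{eq:moves}, we get
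\[
\E[e^{-p\rho T};E]=\E\Big[e^{-p\rho\sum_lT_l}\,\mathbf 1_{\{J\text{ active}\}}\prod_{\text{stops }b'<b}e^{-k_p(b')g(b')/N}\Big].
\]
On the right, the $T_l$ are independent and have the laws of the corresponding passages. The product is at least $e^{-1}$ by \eqref{eq:bern}.

Under the probability with density proportional to $e^{-p\rho\sum_lT_l}$, the variable $U_m$ has Laplace transform $u\mapsto\exp(-\int_{b_-}^{z_m}(k_{p+u}-k_p))$. Its mean is $e_m(p)$, and its variance is at most $C_12^m$ by \eqref{eq:var}. By Chebyshev's inequality, $J$ is active with probability at least $3/4$. Therefore
\begin{equation}\label{eq:reach}
\E[e^{-p\rho T};E]\ge\frac3{4e}\exp\Big(-\int_x^bk_p\Big).
\end{equation}

\emph{Combining the rules.} Let $T_0$ be the duration of a passage from $x$ to $x+\varepsilon$. Split the event $\{\rho T_0\le1\}$ according to whether $X$ has visited $x-\varepsilon$ before $T_0$. As $\varepsilon\downarrow0$, the probability of each part tends to $1/2$. Fix $\varepsilon$ so that both are at least $1/3$.

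The policy $D^i$ waits until $T_0$ and then pays $\varepsilon$, which returns the surplus to $x$. If $x-\varepsilon$ has been visited, it follows the settling rule. Otherwise it follows the $i$th climbing rule. By the strong Markov property, this initial phase multiplies the discounted probabilities above by at least $1/(3e)$.

By \eqref{eq:holder} or Lemma~\ref{lem:low}, every type receives at least $cg_*$ from each $D^i$. In view of Lemma~\ref{lem:red}\,i, this settles all types that are not growth types. For a growth type and the index $i$ chosen above, Lemma~\ref{lem:low}, \eqref{eq:bern}, \eqref{eq:reach} and \eqref{eq:good} give
\[
\V^{D^i}(R)\ge c\exp\Big(-\frac1p\int_x^bk_p\Big)\frac{g(b)}N\ge\frac cN\,\V(R).
\]
The theorem follows from \eqref{eq:N}.
\end{proof}

\begin{rem}\label{rem:cont}
The lump sums in $D^i$ can be avoided. Replace a lump that takes the surplus to $z$ by reflection at a barrier that descends linearly to $z$ within time $\varepsilon'\le1/\rho$, and end this phase when $X$ first hits $z$. For $z>0$ this only delays the remaining moves by at most $1/\rho$. The final liquidation of a climbing rule was not used in any estimate. If the settling rule liquidates, then for small $\varepsilon'$ at least $x/2$ is paid with probability at least $1/2$. Applying \eqref{eq:holder} at the times at which the amounts $a\le x/2$ have been paid, and at $\tau$, again gives the lower bound $c\,y(x)$.
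\end{rem}

\subsection{Construction of the firms: Proof of Theorem~\ref{thm:lower}}\label{sec:lower}
Put $L:=\frac14\log\bar q$, $p_0:=1-R_1$ and $\delta_0:=\frac18\min\{p_0,R_1-R_0\}$. Throughout, $L$ is large in terms of $I$. The three firms correspond, in order, to
\[
(\rho,\delta)=(4,L^{-1/2}),\qquad(4,\delta_0),\qquad(L^{-1/2},\delta_0).
\]

\subsubsection{Step 1: The coefficients}
Let $\xi_0=1$ and $x=e-1$, and write $u=\log y(z)$. Choose a smooth nonincreasing function $r:\mathbb R\to[-\rho,1]$ that is concave on $[0,3L+1]$ and satisfies
\begin{gather*}
r(u)=R_1+\delta(1-u/L)\quad\text{for }u\in[0,3L],\\
r(3L+1)=-\rho+\rho R_0/2,\qquad r=-\rho\quad\text{on }[3L+2,\infty).
\end{gather*}
Set
\[
\sigma(z):=\sqrt2\,y(z),\qquad\mu(z):=(\rho+r(u))\,y(z).
\]
The function $v=y+e^{3L+2}/\rho$ satisfies $\cL_0v=ry-e^{3L+2}\le0$. Lemma~\ref{lem:up}\,i therefore gives $q\le e^{4L}=\bar q$.

For the third firm, $\psi_R^+\ge y\sqrt{R/\rho}>y$ wherever the roots are real. So Assumption~\ref{as}\,ii fails.

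Now let $\rho=4$ and $R\in I$. The level $\overline b_R$ is given by $4+r(u)=4\sqrt R$, and it has $u\in(3L,3L+1)$. Beyond it, $0\le\mu<\sigma\sqrt{2R\rho}$. Up to it, $\psi_R^-\le y\sqrt R/2$ and
\[
\psi_R^+-y=e^uf(u),\qquad f:=\tfrac18\Big(r-4+\sqrt{(4+r)^2-16R}\Big).
\]
The function $f$ is an increasing concave function of $r$, so it is strictly decreasing and concave in $u$. It is positive at $0$ and vanishes where $r=R$, which defines $\hat b_R$. Since $f+f'$ strictly decreases, $e^uf$ increases up to some level $\underline b_R\in[0,\hat b_R)$ and decreases afterwards. This proves Assumption~\ref{as}.

The additional conditions of \cite{CPW} hold as well. On $[0,\underline b_R]$ we have $\mu^2\ge(4+R)^2y^2\ge24Ry^2=3R\rho\sigma^2$. The function $\sigma$ increases, and $\mu(z)-\rho z=4+ry$ is bounded above. On the state space $(-1,\infty)$, the uncontrolled process $\log y(X)$ has constant volatility and bounded smooth drift $3+r$. This drift is positive near $-\infty$ and equals $-1$ near $+\infty$. So $X$ is a recurrent regular diffusion with unattainable boundaries.

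\subsubsection{Step 2: Subsolutions and supersolutions}
We consider only the types $p\in[p_0,p_0+\delta]$, all of which have $R\in I$. Let $\pi(u):=1-r(u\wedge3L)$. For $u\ge0$ it lies in $[p_0-\delta,p_0+2\delta]$. Define $u_p\in[L,2L]$ by $\pi(u_p)=p$. The map $p\mapsto u_p$ is an affine bijection onto $[L,2L]$.

For a positive, continuous, piecewise $C^1$ function $\kappa(u)$, put $H(z):=\exp\int_0^{\log y(z)}\kappa$. In the variable $u$ we have $\G=\partial_u^2+(\rho+r-1)\partial_u$. Hence
\begin{equation}\label{eq:chi}
\frac{(\G-p\rho)H}{H}\le\kappa'+\chi(\kappa,p,u),\qquad\chi:=\kappa(\kappa-\pi(u))+\rho(\kappa-p),
\end{equation}
with equality for $u<3L$.

Let $\kappa_p(u)$ be the positive root of $\chi=0$. It lies between $p$ and $\pi(u)$. Within distance $p_0/8$ of it, $\partial_\kappa\chi\ge p_0/4$. Implicit differentiation gives
\begin{equation}\label{eq:kder}
|\kappa_p'(u)|\le C/L,\qquad|\partial_p^2\kappa_p(u)|=2\rho^2/(\partial_\kappa\chi)^3\le C\rho^2 .
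\end{equation}
Thus there is $C_0$, depending only on $I$, such that $\kappa_p^\pm:=\kappa_p\pm C_0/L$ satisfy
\begin{equation}\label{eq:pm}
(\kappa_p^-)'+\chi(\kappa_p^-,p,u)\le0\le(\kappa_p^+)'+\chi(\kappa_p^+,p,u).
\end{equation}

Put $\Psi_p(u):=\int_0^u(1-\kappa_p/p)$. The equation $\chi=0$ gives
\[
\Psi_p'(u)=\frac{\kappa_p}{p(\kappa_p+\rho)}\,(p-\pi(u))=\frac{\kappa_p}{p(\kappa_p+\rho)}\cdot\frac\delta L\,(u_p-u\wedge3L),
\]
and the first factor is at least $c$. Consequently,
\begin{equation}\label{eq:gauss}
\Psi_p(u)\le\Psi_p(u_p)-\frac{c\delta}L(u-u_p)^2\ \text{ for }u\le3L,\qquad\Psi_p'(u)\le-c\delta\ \text{ for }u\ge3L.
\end{equation}

\subsubsection{Step 3: The fraction of the optimum delivered by a policy}

\begin{lem}\label{lem:ratio}
Suppose that $\kappa'+\chi(\kappa,p,u)\le0$ and $|\kappa-\kappa_p|\le C/L$. Let $M^p:=M^v$ be the supermartingale of Lemma~\ref{lem:up} for $v=H^{1/p}$. Then every policy satisfies
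\[
\frac{\V^D(R)}{\V(R)}\le C\,\E\int M^p_t\exp\Big(-\frac{c\delta}L(u\wedge3L-u_p)^2\Big)\nu^D(dt,dz),\qquad u=\log y(z).
\]
\end{lem}

\begin{proof}
By \eqref{eq:lin} and \eqref{eq:chi}, $\cL_Rv\le0$. Also $yv'/v=\kappa/p\ge\frac12$ and $v(x)\le C$. The function $\log(y/v)=\int_0^u(1-\kappa/p)$ is within $C$ of $\Psi_p$ for $u\le3L$. It decreases for $u\ge3L$, by \eqref{eq:gauss} and $\delta\ge L^{-1/2}$. So Lemma~\ref{lem:up}\,ii and \eqref{eq:gauss} bound $\V^D(R)$ by $e^{\Psi_p(u_p)}$ times the right-hand side of the claim.

It remains to show that $\V(R)\ge ce^{\Psi_p(u_p)}$. Let $H_+$ correspond to $\kappa_p^+$, and let $b$ satisfy $\log y(b)=u_p$. The function $h:=H_+-1$ vanishes at $0$, and $(\G-p\rho)h\ge0$ on $[0,b]$ by \eqref{eq:pm}. So \eqref{eq:wr} gives $k_p\le h'/h$ on $(0,b]$. Since $H_+(b)\ge H_+(x)\ge1+c$, formula \eqref{eq:thr} yields
\[
\V(R)\ge p\,\frac{h(b)}{h'(b)}\Big(\frac{h(x)}{h(b)}\Big)^{1/p}\ge c\,y(b)H_+(b)^{-1/p}\ge c\,e^{\Psi_p(u_p)}.\qedhere
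\]
\end{proof}

\subsubsection{Step 4: Conclusion}

\begin{proof}[Proof of Theorem~\ref{thm:lower}\,ii]
Take thresholds $b_1,\dots,b_n$. Some $u_p\in[L,2L]$ is at distance at least $L/(2n)$ from all the points $(\log y(b_i))\wedge3L$. It is also at least that far from $0$ and $1$. The measure $\nu^{D^{(b_i)}}$ charges only the surplus levels $0$, $x$ and $b_i$. Lemma~\ref{lem:ratio} with $\kappa=\kappa_p^-$, together with \eqref{eq:mass}, gives
\[
\max_i\V^{D^{(b_i)}}(R)\le Ce^{-c\delta_0L/n^2}\,\V(R).
\]
Since $L=\frac14\log\bar q$, this is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}\,i and iii]
For these two firms, $\rho^2\delta^2\le16/L$. For $p=p_0+\alpha\delta$ with $\alpha\in[0,1]$, use the chord
\[
\kappa:=(1-\alpha)\kappa^-_{p_0}+\alpha\kappa^-_{p_0+\delta}.
\]
Since $\chi$ is jointly convex in $(\kappa,p)$, \eqref{eq:pm} gives $\kappa'+\chi(\kappa,p,u)\le0$. By \eqref{eq:kder}, $|\kappa-\kappa_p|\le C_0/L+C\rho^2\delta^2\le C/L$. So Lemma~\ref{lem:ratio} applies.

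With this choice $\log H$ is affine in $p$. The same is then true, on every path, of
\[
\log M_t^p=K^H_t-p\rho(t\wedge\tau)+\log H(X_t)-\log H(x).
\]
Therefore $M^p\le M^{p_0}+M^{p_0+\delta}$ for all types in the window. Moreover, for every $u$,
\[
\frac1\delta\int_{p_0}^{p_0+\delta}\exp\Big(-\frac{c\delta}L(u-u_p)^2\Big)dp\le\frac1L\int_{\mathbb R}e^{-c\delta t^2/L}dt\le\frac C{\sqrt{\delta L}} .
\]
Average Lemma~\ref{lem:ratio} over $p$, recalling that $\nu^D$ does not depend on $p$. By \eqref{eq:mass}, every policy satisfies
\[
\frac1\delta\int_{R_1-\delta}^{R_1}\frac{\V^D(R)}{\V(R)}\,dR\le\frac C{\sqrt{\delta L}}.
\]
Summing over a menu $D^1,\dots,D^n$, we find a type with $\max_i\V^{D^i}(R)\le Cn(\delta L)^{-1/2}\,\V(R)$. Thus $\Pi_n\ge c\sqrt{\delta L}/n$. This is part i for $\delta=L^{-1/2}$ and part iii for $\delta=\delta_0$.
\end{proof}

\subsection{Log-convexity: Proof of Theorem~\ref{thm:convex}}

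\begin{proof}
We use Lemma~\ref{lem:dual}. Let $0\le\gamma'<\gamma''$. If $M\in\M$, then $M^{\gamma'/\gamma''}\in\M$, which proves monotonicity.

Let $\gamma=\alpha\gamma'+(1-\alpha)\gamma''$ with $\alpha\in(0,1)$, and let $M',M''\in\M$. The process $M:=(\alpha\gamma'M'+(1-\alpha)\gamma''M'')/\gamma$ belongs to $\M$. The inequality of arithmetic and geometric means gives
\[
M^{-\gamma}\le\big((M')^{-\gamma'}\big)^\alpha\big((M'')^{-\gamma''}\big)^{1-\alpha}.
\]
H\"older's inequality for the measure $d\mathbb P\,dA^D$ now shows that $\V^D$ is log-convex. Both properties pass to the supremum $\V$. If $q<\infty$, then $\log\V$ is finite and convex on $[0,\infty)$, so it is locally Lipschitz in the interior.

Consider all pairs $(D,\gamma)$ with $\gamma\in[\gamma_0,\gamma_1]$ and $\V^D\ge y(x)$ at $\gamma$. For each pair take a supporting line of $\log\V^D$ at $\gamma$. Its value at $0$ is at most $\log\V(0)$, so its slope lies in $[-(\log q)/\gamma_0,0]$. The upper envelope of these lines on $[\gamma_0,\gamma_1]$ is $\log\V$. Lemma~\ref{lem:lines} gives
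\[
\log\Pi_n\le\frac{(\gamma_1-\gamma_0)\log q}{\gamma_0\,n^2}.
\]
If thresholds are optimal, the lines that come from threshold policies have the same envelope. The bound then holds for $\Pi_n^{\rm thr}$.
\end{proof}

\end{document}
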